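# Sliding-Window CS: The Sharp Measurement Cost of Matching the Optimal Filter with First-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study causal reconstruction of sparse signal sequences measured in Gaussian noise through one fixed i.i.d. Gaussian matrix. The signal length tends to infinity at a fixed sampling ratio, which is at most one. The coefficients are independent copies of any known stationary process with finite fourth moment and bounded spectral density. Let $K$ be the steady-state Kalman gain for a scalar random walk whose change variance is the peak spectral density of the coefficient increments. We construct a recursive filter that starts from a bounded number of fully sampled frames and uses a bounded number of matrix–vector products per frame. It matches the error of the optimal causal estimator, up to any tolerance, if it takes more than $K^{-1}\ln\frac1{1-K}$ times as many measurements. For every $K$, no smaller factor works for all such processes with any first-order method, recursive or batch. The factor tends to one for slowly changing signals. Without the fully sampled frames, the worst-case factor is at least $2-K$ times larger.

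## I. Introduction

A sequence of sparse signals, whose support and values both change with time, has to be reconstructed in real time from a few noisy linear measurements per frame. Vaswani [1] posed this as causal minimum mean squared error (MMSE) estimation and proposed KF-CS, which runs compressed sensing (CS) on the residual of a Kalman filter (KF). The stability theorem of [1] allows finitely many additions to the support and no removals. It also needs as many measurements as static CS. That paper asked for guarantees under weaker assumptions, and suggested a bounded-power model with a statistical prior on support change.

Under such a prior there is a best possible filter, the conditional mean given all past observations. Computing it directly means averaging over exponentially many support histories. *We ask how many more measurements a cheap recursive filter needs in order to be as accurate as this one.*

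We answer the question for first-order methods, in the high-dimensional limit with a fixed Gaussian matrix and i.i.d. stationary coefficient sequences (Signal Model 1). Let $r$ be the peak spectral density of the coefficient increments divided by the noise variance. Define

$$
K:=\frac{\sqrt{r^2+4r}-r}{2},\qquad c(r):=\frac1K\ln\frac1{1-K}. \tag{1}
$$

Thus $K^2=r(1-K)$, and $K$ is the steady-state gain of the scalar random walk KF. For $r=0.01,\,0.1,\,1,\,100$, the factor $c(r)$ is about $1.05,\,1.17,\,1.56,\,4.67$.

Theorem 1 shows that any factor above $c(r)$ suffices for every such prior, given a bounded number of fully sampled start-up frames and a resulting sampling ratio of at most one. Additions and removals may occur at every time. No minimum magnitude or restricted isometry condition is assumed. Theorem 2 shows that $c(r)$ cannot be lowered. For any smaller factor there is a sparse model on which the optimal filter is nearly perfect, while every first-order method soon does hardly better than outputting zero.

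The closest work on the dynamic problem is of two kinds. Time-invariant error bounds under restricted isometry conditions are given in [2], [3]; see also [4] and the review [5]. They do not compare the error with the optimal one. Ziniel and Schniter [6] apply approximate message passing (AMP) [7] with Markov priors and report near-oracle performance in experiments.

For a single signal, the limiting MMSE is known [8], [9] and AMP can fall short of it. The gap can be closed by a spatially coupled matrix with an oversampled seed [10], [11], [9]. Our matrix has no such structure. The time dependence of the signal supplies the coupling, and the oversampled initialization of [1] supplies the seed. Comparing a potential with its value at a shifted profile is an idea from that literature [12]. Here the potential is a function of a matrix, and the comparison is exact at every rate of change. The lower bound uses the first-order framework of [13], [14]. It is related to the static gaps found for very sparse signals and sparse superposition codes [15], [16].

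*The plan is the following.* Sec. II gives the signal model and the filter, and Sec. III analyzes its residual step. Sec. IV compares it with the optimal filter. Sec. V gives the lower bound and Sec. VI concludes. The longer proofs are in the Appendix.

### A. Notation and Problem Definition

We write $M'$ for the transpose, $\|\cdot\|$ for the Euclidean or operator norm, and $M_1\le M_2$ when $M_2-M_1$ is positive semidefinite. Information is in nats. Integrals over frequency are averages over $[-\pi,\pi]$. If $N>0$ and $N_0$ is a principal block of $N$, the identity $g'N^{-1}g=\max_h(2g'h-h'Nh)$ gives

$$
N^{-1}\ \ge\ N_0^{-1}\text{ padded with zeros}. \tag{2}
$$

The signal $x_t\in\mathbb R^m$ is observed through

$$
y_t=Ax_t+w_t,\qquad w_t\sim\mathcal N(0,\sigma^2I),\qquad t\in\mathbb Z, \tag{3}
$$

with $\sigma>0$. The matrix $A$ is the same at all times. It has $n=\lfloor\kappa m\rfloor$ rows and i.i.d. $\mathcal N(0,1/m)$ entries. The matrix, the signal sequence and all noise vectors are independent. We call $\kappa$ the *sampling ratio*.

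**Definition 1 (Optimal error).** $\operatorname{mmse}_m(\kappa):=\frac1m\mathbb E\|x_0-\mathbb E[x_0\mid A,(y_t)_{t\le0}]\|^2$.

**Definition 2 (Start-up frame).** A fully sampled frame is an extra observation $v_t\sim\mathcal N(x_t,\sigma^2I)$ with independent noise. It is a *start-up frame* if $t\le0$.

**Definition 3 (Test channel).** For a random vector $U$ and a matrix $S\ge0$, the test channel of *precision* $S$ outputs $R\sim\mathcal N(SU,S)$. This is equivalent to observing $S^{1/2}U$ in standard Gaussian noise.

A test channel can be simulated from one of larger precision, and precisions of independent observations add. We also use the I-MMSE relation.

**Fact 1** ([17], [18]). Let $X$ be a random matrix with finite fourth moments. Observe each row through a test channel of precision $S$, possibly given side information independent of the channel noise. The mutual information is concave and continuously differentiable in $S\ge0$. Its gradient is $\frac12\mathbb E[(X-\hat X)'(X-\hat X)]$, where $\hat X$ is the conditional mean. This gradient is nonincreasing in $S$.

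## II. Sliding-Window CS (SW-CS)

### A. Signal Model

**Signal Model 1.** Assume the following.

1. The $m$ coordinate sequences of $(x_t)$ are independent copies of a strictly stationary process $(U_t)$ whose law is known.
2. $\mathbb EU_0^4<\infty$, and the autocovariance of $(U_t)$ has a bounded spectral density $f$, normalized so that $\int f=\operatorname{Var}U_0$.
3. The *change ratio*, $\sigma^{-2}\sup_\omega|1-e^{i\omega}|^2f(\omega)$, is at most $r$, where $r>0$.

Fix a window length $B$. For the test channel on $(U_1,\dots,U_B)'$, let $\mathcal I(S)$ be the mutual information and $M(S)$ the error covariance of the conditional mean. Let $\bar M(S)$ be the error covariance for the longer window $\bar U:=(U_0,\dots,U_B)'$.

### B. The SW-CS Algorithm

The filter is specified by a *design*, which depends on neither $m$ nor $t$. A design consists of:

- integers $B,P\ge1$;
- positive semidefinite matrices $S_0,\dots,S_P$ of size $B+1$, with $S_0=\operatorname{diag}(S,0)$ and $S_P=\operatorname{diag}(0,S)$ for one $B\times B$ matrix $S$;
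- smooth, compactly supported functions $\eta_0,\dots,\eta_{P-1}:\mathbb R^{B+1}\to\mathbb R^{B+1}$ and $\eta_P:\mathbb R^{B+1}\to\mathbb R$.

Let $R_p$ be the output of the test channel of precision $S_p$ on $\bar U$. For $p<P$, put

$$
C_p:=\mathbb E[(\bar U-\eta_p(R_p))(\bar U-\eta_p(R_p))'],\qquad D_p:=\mathbb E[\nabla\eta_p(R_p)],
$$

where $\nabla\eta_p$ is the Jacobian. The design is *admissible* at ratio $\kappa\le1$ if

$$
S_{p+1}\le\kappa(\sigma^2I+C_p)^{-1},\qquad 0\le p<P. \tag{4}
$$

Its *error* is $e:=\mathbb E(U_B-\eta_P(R_P))^2$.

*The algorithm for an admissible design is given next.* Functions act row by row. The symbol $\mathcal G(\Sigma)$ denotes a fresh matrix with $m$ i.i.d. $\mathcal N(0,\Sigma)$ rows.

*Initialization ($t=0$).* Store $y_{1-B},\dots,y_0$. Set $Z=0\in\mathbb R^{n\times(B+1)}$ and

$$
R=[0,v_{1-B},\dots,v_0]\,S_P+\mathcal G(S_P-\sigma^2S_P^2).
$$

For each $t\ge1$:

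1. *Shift.* Drop the first column of $R$ and of $Z$, and append a zero column to each. Let $Y=[y_{t-B},\dots,y_t]$.
2. *Residual passes.* For $p=0,\dots,P-1$, compute
$$
\begin{aligned}
\hat X&\leftarrow\eta_p(R),\\
Z&\leftarrow\kappa^{-1}(Y-A\hat X+ZD_p')S_{p+1},\\
R&\leftarrow\hat XS_{p+1}+A'Z+\mathcal G\big(S_{p+1}-\kappa^{-1}S_{p+1}(\sigma^2I+C_p)S_{p+1}\big).
\end{aligned}
$$
3. *Output* $\hat x_t=\eta_P(R)$.

The covariances passed to $\mathcal G$ are positive semidefinite by (4) and $\kappa\le1$.

**Remark 1.** Each frame costs $2P(B+1)$ products with $A$ or $A'$, and $O(m)$ operations on vectors of fixed length. Apart from $A$, the filter stores $O(Bm)$ numbers.

**Remark 2.** The term $ZD_p'$ is the Onsager correction of AMP [7]. The added noise returns the filter to the same statistical state after every frame, so one design serves at all times.

### C. Discussion of the Signal Model

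The model covers the random walk of [1] once its support is given a stationary Markov prior. Let a coefficient be active with probability $\rho$, and let an active coefficient be removed with probability $q>0$ per frame. While active, it performs a Gaussian random walk from zero with change variance $\sigma_{sys}^2$. Removal resets it to zero. Then $\mathbb EU_0U_k=(1-q)^{|k|}\rho\sigma_{sys}^2/q$, and the change ratio is

$$
\frac{4\rho}{2-q}\cdot\frac{\sigma_{sys}^2}{\sigma^2}.
$$

Coefficients that ramp up, stay constant and ramp down are also covered. Neither Gaussian values nor the Markov property is required.

## III. Analyzing the Residual Step

Although the same matrix is used in every frame, each row of $R$ behaves like the output of a test channel. This determines the error exactly.

**Lemma 1.** Under Signal Model 1, SW-CS with an admissible design satisfies $\lim_{m\to\infty}\frac1m\mathbb E\|x_t-\hat x_t\|^2=e$ for every $t\ge1$.

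The proof is in Appendix A. The next lemma bounds the loss caused by moving the window. This is where the Kalman gain enters.

**Lemma 2.** Let $C_+$ be the lower right $B\times B$ block of $\bar M(\operatorname{diag}(S,0))$. Then

$$
\sigma^2I+C_+\le\frac{\sigma^2I+M(S)}{1-K}.
$$

*Proof.* Estimate $\sum_{i=1}^Bg_iU_i$ by the conditional mean of $\sum_{i=1}^Bg_iU_{i-1}$. The two sums differ by a variable with mean zero and variance at most $r\sigma^2\|g\|^2$. Hence

$$
g'C_+g\le\Big(\sqrt{g'M(S)g}+\sigma\sqrt r\,\|g\|\Big)^2\le\frac{g'M(S)g}{1-K}+\frac{r\sigma^2\|g\|^2}{K}.
$$

Add $\sigma^2\|g\|^2$ and use $1+r/K=1/(1-K)$. ∎

## IV. Comparison with the Optimal Filter

The argument has three steps. We first replace the optimal filter by an estimator that sees a finite window. We then describe that estimator by a global minimizer of a potential. Finally, we show that the residual passes can carry this minimizer from one window to the next. If they stalled, there would be a point of smaller potential.

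### A. The Main Result

Let $X=[x_1,\dots,x_B]$. In the *window problem* we see $A$, $y_1,\dots,y_B$, and each row of $X$ through a test channel of precision $Q\ge0$. This last observation is only a proof device. Write

$$
C_m(B,Q,\kappa):=\tfrac1m\mathbb E[(X-\hat X)'(X-\hat X)],
$$

where $\hat X$ is the conditional mean.

**Lemma 3.** Assume Signal Model 1. For all $\gamma,\epsilon>0$ and $\kappa\le1$, there is a $B$ such that $C_m(B,\gamma I,\kappa)_{BB}\le\operatorname{mmse}_m(\kappa)+\epsilon$ for all large $m$.

The proof is in Appendix B. For positive definite $B\times B$ matrices $v$ and $J$, define

$$
L(v):=\tfrac12\big[\sigma^2\operatorname{tr}v-B-\ln\det(\sigma^2v)\big],\qquad
\Psi_{\kappa,Q}(J):=\mathcal I(Q+J)+\kappa L(J/\kappa).
$$

The function $L$ is nonnegative and has compact sublevel sets. So $\Psi_{\kappa,Q}$ has a global minimizer, and by Fact 1 every minimizer satisfies

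$$
J_*=\kappa\big(\sigma^2I+M(Q+J_*)\big)^{-1}. \tag{5}
$$

**Lemma 4.** Assume Signal Model 1, and fix $B$ and $Q\ge0$. For all but countably many $\kappa>0$, there is a global minimizer $J_*$ of $\Psi_{\kappa,Q}$ such that $C_m(B,Q,\kappa)\to M(Q+J_*)$.

This is the expected matrix version of the replica formula of [8], [9]. Related formulas appear in [19], [20], [21]. Appendix C proves the form needed here. The next lemma, proved in Appendix D, is the main step.

**Lemma 5.** Assume Signal Model 1 and put $\Lambda:=\sigma^2+\sup f$. Let $c>c(r)$ and $\gamma,\kappa_1>0$, and suppose that $c\kappa_1+2\gamma\Lambda\le\kappa\le1$. Let $J_*$ be a global minimizer of $\Psi_{\kappa_1,\gamma I}$. Then, for every $\epsilon>0$, some design is admissible at ratio $\kappa$ and has $e\le M(\gamma I+J_*)_{BB}+\epsilon$.

**Theorem 1 (SW-CS matches the optimal filter).** Assume (3) and Signal Model 1. Let $\kappa_0,\epsilon>0$ and

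$$
c(r)\,\kappa_0<\kappa\le1 .
$$

There is a design for which SW-CS at ratio $\kappa$, with $B$ start-up frames, satisfies

$$
\lim_{m\to\infty}\frac1m\mathbb E\|x_t-\hat x_t\|^2=e\ \le\ \liminf_{m\to\infty}\operatorname{mmse}_m(\kappa_0)+\epsilon\qquad\text{for every }t\ge1 .
$$

**Corollary 1 (Uniformity in time).** Take this design and any $T\ge B$. Repeat the initialization every $T$ frames, using $B$ new fully sampled frames each time. Then, for all large $m$,

$$
\sup_{t\ge1}\frac1m\mathbb E\|x_t-\hat x_t\|^2\le\operatorname{mmse}_m(\kappa_0)+2\epsilon .
$$

The long-run average number of measurements per frame is at most $(\kappa+B/T)m$.

Both are proved in Appendix D.

### B. Discussion

The window length $B$ does not depend on $T$. So the overhead in Corollary 1 can be made arbitrarily small, and the factor remains $c(r)$ when every measurement is counted. We have $c(r)=1+\sqrt r/2+O(r)$ as $r\to0$, and $c(r)\sim\ln r$ as $r\to\infty$.

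The benchmark is a lower bound on the error of every causal algorithm that uses (3) at ratio $\kappa_0$, whatever its complexity. Unlike the genie-aided KF of [1], it includes the unavoidable cost of detecting support changes.

The result is asymptotic and needs a Gaussian matrix and a known prior. It therefore does not contain the finite-size results of [1]–[3]. The constants $B$ and $P$ depend on the prior and on $\sigma,\kappa_0,\kappa,\epsilon$, and we do not bound them.

## V. The Factor Is Sharp

**Definition 4 (First-order method, after [13]).** The method stores vectors in $\mathbb R^n$ and in $\mathbb R^m$. It begins with $y_t$ for $|t|\le T$, any start-up frames from times in $[-T,0]$, and finitely many independent auxiliary vectors in $\mathbb R^m$ with i.i.d. square-integrable entries. Each step stores a new vector, obtained in one of two ways:

- by applying a Lipschitz function, entry by entry, to stored vectors from the same space;
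- by multiplying a stored vector by $A$ or $A'$.

The estimate of $x_t$, for $|t|\le T$, is a stored vector. The horizon $T$, the number of steps and the functions are arbitrary, but do not depend on $m$.

The class contains SW-CS run up to any fixed time. It also contains AMP and iterative soft thresholding with any fixed number of iterations. Its members need not be causal or recursive.

**Theorem 2.** Let $r>0$, $0<c<c(r)$ and $0<\epsilon<1$. There are $\sigma>0$, a ratio $\kappa_0>0$ with $2c(r)\kappa_0<1$, an integer $\tau$, and a process obeying Signal Model 1 with $0<\Pr(U_0\ne0)\le\epsilon$, such that the following hold.

1. $\limsup_m\operatorname{mmse}_m(\kappa_0)\le\epsilon\operatorname{Var}U_0$.
2. At any ratio $\kappa\le c\kappa_0$, every first-order method has
$$
\liminf_m\tfrac1m\mathbb E\|x_t-\hat x_t\|^2\ge(1-\epsilon)\operatorname{Var}U_0\qquad\text{for all }t\ge\tau .
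$$
3. For methods without start-up frames, the same bound holds at any ratio $\kappa\le(2-K)c\kappa_0$.

The proof is in Appendices E and F. It uses a signal in which a coefficient occasionally jumps to $\pm1$, decays slowly, and is then removed.

Part 3 shows that initialization matters for the long-run behavior. As $r\to0$, the worst-case factor tends to one with start-up frames, while without them its lower bound tends to two.

## VI. Conclusions and Future Work

For a fixed Gaussian matrix, Signal Model 1 and large $m$, the worst-case measurement cost of replacing the optimal filter by a first-order method with start-up frames is the factor $K^{-1}\ln\frac1{1-K}$. A time-invariant recursive filter attains every larger factor, and batch processing cannot lower it.

It would be useful to have explicit bounds on $B$ and $P$, and to know how long one initialization lasts at finite $m$. Partial Fourier matrices remain to be treated. We also do not know whether a polynomial-time algorithm outside the first-order class can achieve a smaller factor.

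## Appendix

### A. Proof of Lemma 1

We use the state evolution theorem for AMP with matrix-valued iterates. See [22, Theorem 1 and Sec. 3.5] and [23], and [13] for the form with memory.

**Fact 2.** Attach to the $m$ coordinates i.i.d. copies of a vector $\theta$, and to the $n$ measurements i.i.d. copies of a vector $w$. Assume these are square integrable and independent of each other and of $A$. For $k\ge0$, let $F_k=F_k(\theta,h_0,\dots,h_{k-1})$ and $G_k=G_k(w,b_0,\dots,b_k)$ be vector-valued $C^1$ Lipschitz functions, applied row by row. Set

$$
b_k=AF_k-\sum_{l<k}G_l\alpha_{kl}',\qquad h_k=A'G_k-\kappa\sum_{l\le k}F_l\beta_{kl}' .
$$

Define a limit law recursively by taking $(b_k)$ and $(h_k)$ to be centered Gaussian sequences, independent of $w$ and $\theta$, with

$$
\mathbb Eb_kb_l'=\mathbb EF_kF_l',\qquad \mathbb Eh_kh_l'=\kappa\,\mathbb EG_kG_l' .
$$

Let $\alpha_{kl}=\mathbb E\,\partial F_k/\partial h_l$ and $\beta_{kl}=\mathbb E\,\partial G_k/\partial b_l$ under this law. Then, for fixed $k$, the empirical distributions of the rows of $(\theta,h_0,\dots,h_k)$ and of $(w,b_0,\dots,b_k)$ converge to their limit laws in 2-Wasserstein distance, in probability.

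Fix a horizon. Let $\theta$ hold one coordinate's signal values, start-up noise and added noise. Let $w$ hold one measurement's noise values. Number the passes consecutively by $k$.

Consider pass $p$ of a frame, with signal window $X$ and noise window $W$. In matrix form, take

$$
F_k=X-\eta_p(R),\qquad G_k=\kappa^{-1}(b_k+W)S_{p+1}.
$$

We claim that, after this pass, $Z=G_k$ and $R=XS_{p+1}+h_k+\text{added noise}$, and that the limit law of a row of $(X,R)$ is that of $(\bar U,R_{p+1})$.

Before the first pass, $R$ is a function of $\theta$, its rows are exact test channel outputs of precision $S_0$, and $Z=0$. At a later pass, the induction hypothesis gives $\alpha_{k,k-1}=-D_p$, composed with the shift if $p=0$. The other $\alpha_{kl}$ vanish. In both cases,

$$
b_k+W=Y-A\hat X+ZD_p',
$$

so the updated $Z$ is $G_k$. The only nonzero $\beta_{kl}$ is $\beta_{kk}=S_{p+1}/\kappa$. Therefore $\hat XS_{p+1}+A'Z=XS_{p+1}+h_k$.

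In the limit law, $b_k$ has covariance $C_p$. So $h_k$ has covariance $\kappa^{-1}S_{p+1}(\sigma^2I+C_p)S_{p+1}$, and the added noise brings the total to $S_{p+1}$. By stationarity, the shift turns precision $S_P$ on one window into precision $S_0$ on the next. This proves the claim.

It follows that $\|x_t-\hat x_t\|^2/m\to e$ in probability. Since $\eta_P$ is bounded and $\|x_t\|^2/m$ is uniformly integrable, the expectations converge too. ∎

### B. Proof of Lemma 3

Condition on $A$, with $\|A\|\le3$. The complementary event has probability $o(1)$ and contributes $o(1)$ to the error.

Let $u_t\sim\mathcal N(\sqrt\gamma\,x_t,I)$ be the test observation, and put $o_t=(y_t,u_t)$. Since $A'A/\sigma^2+\gamma I\le(9/\sigma^2+\gamma)I$, we can simulate $o_t$ from $x_t$ observed in white noise of variance $(9/\sigma^2+\gamma)^{-1}$. Let $V_t$ be $U_t$ observed in that noise, and let $\mathcal F=(o_t)_{t\le0}$. Data processing gives $I(\mathcal F;o_1,\dots,o_B)\le m\,\iota_B$, where

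$$
\iota_B:=I(V_{\le0};V_1,\dots,V_B)=\sum_{t=1}^B\big[I(V_t;V_{<t})-I(V_t;V_1,\dots,V_{t-1})\big].
$$

By stationarity, $I(V_t;V_1,\dots,V_{t-1})$ increases to $I(V_0;V_{<0})\le I(V_0;U_0)<\infty$. Thus $\iota_B=o(B)$.

Let $\mathcal H_t=(o_1,\dots,o_{t-1},y_t)$, and write $\operatorname{err}(\cdot)$ for the MMSE of $x_t$ given the indicated data. By Fact 1,

$$
\begin{aligned}
I(\mathcal F;u_t\mid\mathcal H_t)&=I(x_t;u_t\mid\mathcal H_t)-I(x_t;u_t\mid\mathcal H_t,\mathcal F)\\
&\ge\tfrac\gamma2\big[\operatorname{err}(\mathcal H_t,u_t)-\operatorname{err}(\mathcal H_t,\mathcal F)\big].
\end{aligned}
$$

For $t\le B$, stationarity shows that the first error is at least the MMSE of $x_B$ in the window problem. The second is at most the MMSE of $x_t$ given $y_{\le t}$. By the chain rule, the left sides sum to at most $m\iota_B$. Averaging over $A$ gives

$$
C_m(B,\gamma I,\kappa)_{BB}\le\operatorname{mmse}_m(\kappa)+\frac{2\iota_B}{\gamma B}+o(1).
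$$

Take $B$ large. ∎

### C. Proof of Lemma 4

We add one measurement row at a time, as in [8], and solve the resulting Hamilton–Jacobi equation, in the spirit of [24]. Put

$$
H(C):=\tfrac12\ln\det(I+C/\sigma^2)=\min_{v>0}\big[\tfrac12\operatorname{tr}(Cv)+L(v)\big]. \tag{6}
$$

The minimum is attained at $v=(\sigma^2I+C)^{-1}$. Direct differentiation gives

$$
\frac{d}{ds}\,sL(J/s)=H(C)\quad\text{when }J/s=(\sigma^2I+C)^{-1}. \tag{7}
$$

Let $\mathcal D_k$ be the data of the window problem when $A$ has $k$ rows. Define

$$
\phi_m(k,Q):=\tfrac1mI(X;\mathcal D_k),\qquad
\Gamma_k:=\tfrac1m\mathbb E[(X-\hat X)'(X-\hat X)\mid\mathcal D_k],
$$

and $d_k:=m[\phi_m(k+1,Q)-\phi_m(k,Q)]$. The matrices $\Gamma_k$ are bounded in $L^2$.

The rows are i.i.d. given $X$, so $d_k$ is nonincreasing in $k$. For a new row $a$, the conditional covariance of its observation given $(\mathcal D_k,a)$ has mean $\sigma^2I+\mathbb E\Gamma_k$. The Gaussian entropy bound and Jensen's inequality give

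$$
0\le d_k\le H(\mathbb E\Gamma_k).
$$

Also, $\nabla_Q\phi_m=\frac12\mathbb E\Gamma_k$. Hence, along a subsequence, $\phi_m(\lfloor sm\rfloor,Q)$ converges locally uniformly to a Lipschitz function $\phi(s,Q)$. This limit is concave and nondecreasing in each argument, and $\phi(0,Q)=\mathcal I(Q)$. Steps 1–4 work along such a subsequence.

**Step 1: $\phi(\kappa,Q)\le\min\Psi_{\kappa,Q}$.** Fix $v>0$. By (6), $d_k\le\operatorname{tr}(v\nabla_Q\phi_m)+L(v)$. So the Lipschitz function $\psi(s,z):=\phi(s,Q+zv)$ satisfies $\partial_s\psi-\partial_z\psi\le L(v)$ in the sense of distributions. Integrating from $(0,\kappa)$ to $(\kappa,0)$ gives $\phi(\kappa,Q)\le\Psi_{\kappa,Q}(\kappa v)$.

**Step 2: a nearly Gaussian row.** *For $s>0$, there are integers $k=k(m)\le sm$ with $k/m\to s$ and*

$$
d_k\ge\mathbb EH(\Gamma_k)-o(1). \tag{8}
$$

The sequence $\mathbb E\operatorname{tr}\Gamma_k$ is bounded and nonincreasing. Choose $k\in[sm-2\sqrt m,sm]$ at which its next decrease is $O(m^{-1/2})$.

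Let $\Omega_t=\operatorname{Cov}(x_t\mid\mathcal D_k)$. A linear update using the new row $a$ shows that this decrease is at least

$$
\frac1m\sum_t\mathbb E\frac{\|\Omega_ta\|^2}{\sigma^2+a'\Omega_ta}.
$$

The denominators are tight. Projection on a top eigenvector gives $\|\Omega_ta\|^2\ge\|\Omega_t\|^2\chi/m$, where $\chi$ is chi-square with one degree of freedom. Hence $\|\Omega_t\|/m\to0$ in probability.

Let $X_1,X_2$ be independent posterior samples, and put $E_i=X_i-\hat X$. If $N$ is conditionally independent of $E_1$ given $\mathcal D_k$, then

$$
\mathbb E[\|N'E_1\|_F^2\mid\mathcal D_k,N]\le\|N\|_F^2\sum_t\|\Omega_t\|.
$$

Thus $E_2'E_1/m$ and $\hat X'E_1/m$ tend to zero in probability. Each $X_i$ has the law of $X$, and $X'X/m$ converges in $L^1$ to a constant. Expanding $X_i'X_i$ now gives $E_i'E_i/m-\Gamma_k\to0$ in probability.

Let $\pi_m$ be the conditional law of $E_1'a$ given $(\mathcal D_k,a)$, and let $\hat\pi_m$ be its characteristic function. Averaging over $a$,

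$$
\mathbb E_a\hat\pi_m(g)=\mathbb E\big[e^{-\|E_1g\|^2/2m}\mid\mathcal D_k\big],\qquad
\mathbb E_a|\hat\pi_m(g)|^2=\mathbb E\big[e^{-\|(E_1-E_2)g\|^2/2m}\mid\mathcal D_k\big].
$$

Therefore $\mathbb E|\hat\pi_m(g)-e^{-g'\Gamma_kg/2}|^2\to0$ for every $g$. The pairs $(\pi_m,\Gamma_k)$ are tight, and every limit in distribution has the form $(\mathcal N(0,\Gamma),\Gamma)$.

Finally, $d_k$ is the expected mutual information of the additive $\mathcal N(0,\sigma^2I)$ channel with input law $\pi_m$. This information is nonnegative, is weakly lower semicontinuous in the input law, and equals $H(\Gamma)$ at $\mathcal N(0,\Gamma)$. Since $H(\Gamma_k)$ is uniformly integrable, (8) follows.

**Step 3: a lower bound on $\Gamma_k$.** *Let $k/m\to s>0$. Suppose that $\phi(s,\cdot)$ has gradient $C/2$ at a positive definite $\tilde Q\ge Q$. Then, in the problem with precision $Q$,*

$$
\Gamma_k\ge C-o_P(1)I. \tag{9}
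$$

We first show that the information density has variance $O(m)$. Write the observations as $AX+W$ and $XO+\tilde W$, where $O$ is a fixed matrix and $\tilde W$ is standard Gaussian. The information density is $-F-\|W\|_F^2/2\sigma^2-\|\tilde W\|_F^2/2$, where

$$
F:=\ln\int\exp\Big(-\frac{\|W^x\|_F^2}{2\sigma^2}-\frac{\|\tilde W^x\|_F^2}{2}\Big)dP_X(x),
$$

$W^x:=A(X-x)+W$, and $\tilde W^x:=(X-x)O+\tilde W$. Let $\langle\cdot\rangle$ denote the posterior average over $x$. For a posterior sample, $(A,x,W^x,\tilde W^x)$ has the law of $(A,X,W,\tilde W)$.

The gradients of $-F$ in $W$, $\tilde W$ and $\sqrt mA$ are

$$
\sigma^{-2}\langle W^x\rangle,\qquad\langle\tilde W^x\rangle,\qquad\sigma^{-2}m^{-1/2}\langle W^x(X-x)'\rangle.
$$

Each has expected squared norm $O(m)$. Next, resample row $j$ of $X$, changing it by $\delta$, and call the new value $F^{(j)}$. Let $A_j$ be column $j$ of $A$, and let $\tilde W^x_j$ be row $j$ of $\tilde W^x$, written as a column. Jensen's inequality gives

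$$
F-F^{(j)}\le\delta'\big(\sigma^{-2}\langle W^x\rangle'A_j+O\langle\tilde W^x_j\rangle\big)+\tfrac12\delta'\big(\sigma^{-2}\|A_j\|^2I+OO'\big)\delta .
$$

The right side has second moment $O(1)$, by Cauchy–Schwarz and the fourth moment assumption. The Gaussian Poincaré inequality and the one-sided Efron–Stein inequality now give the variance bound.

Add an observation $z\sim\mathcal N(\sqrt h\,Xg,I)$, with $h>0$ and $g\in\mathbb R^B$. Take the difference of the information densities with and without $z$, and condition on $\mathcal D_k$. The result is the mutual information between $X$ and $z$ under the posterior, which is at most $hm\,g'\Gamma_kg/2$. By the variance bound, it is within $O(\sqrt m)$ of its mean in $L^2$. Hence

$$
\begin{aligned}
g'\Gamma_kg&\ge\tfrac2h\big[\phi(s,Q+hgg')-\phi(s,Q)\big]-o_P(1)\\
&\ge\tfrac2h\big[\phi(s,\tilde Q+hgg')-\phi(s,\tilde Q)\big]-o_P(1).
\end{aligned}
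$$

The second inequality holds because $\nabla_Q\phi_m$ is nonincreasing. Let $h\to0$. Tightness of $\Gamma_k$ and a finite net of unit vectors $g$ give (9).

**Step 4: $\phi(\kappa,Q)\ge\min\Psi_{\kappa,Q}$.** Suppose that $\phi(s,\cdot)$ has gradient $C/2$ at $\tilde Q>0$. Then (8), (9) and the monotonicity of $d_k$ give

$$
\phi(s,\tilde Q)-\phi(s-h,\tilde Q)\ge hH(C),\qquad0<h<s. \tag{10}
$$

For $0\le s\le\kappa$, define

$$
\Theta(s):=\min_{v>0}\big[\phi(s,Q+(\kappa-s)v)+(\kappa-s)L(v)\big].
$$

Comparison with $v=\sigma^{-2}I$ confines $v$ to a fixed compact set, so $\Theta$ is continuous. Its end values are $\Theta(0)=\min\Psi_{\kappa,Q}$ and $\Theta(\kappa)=\phi(\kappa,Q)$.

Fix $0<s<\kappa$, take a minimizer $v$, and put $J=(\kappa-s)v$. A smooth function touches the concave function $\phi(s,\cdot)$ from below at $Q+J$. So $\phi(s,\cdot)$ is differentiable there, with gradient $-\nabla L(v)=C/2$, where $C=v^{-1}-\sigma^2I$. Using the same $J$ at $s-h$, we get from (7) and (10) that

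$$
\Theta(s-h)\le\Theta(s)-hH(C)+hH(C)+o(h).
$$

A continuous function whose lower left Dini derivative is nonnegative everywhere is nondecreasing. Thus $\Theta(0)\le\Theta(\kappa)$.

Every subsequential limit is therefore $\min\Psi_{\kappa,Q}$, and the whole sequence converges.

**Step 5: the error matrix.** The concave function $\phi(\cdot,Q)$ is differentiable outside a countable set. Let $\kappa$ be a point of differentiability. Choose $Q_i>Q$ with $Q_i\to Q$ at which $\phi(\kappa,\cdot)$ is differentiable. Let $J_i$ minimize $\Psi_{\kappa,Q_i}$.

The function $\tilde Q\mapsto\Psi_{\kappa,\tilde Q}(J_i)$ touches $\phi(\kappa,\cdot)$ from above at $Q_i$. So the gradient there is $M(Q_i+J_i)/2$. Along a subsequence, $J_i$ tends to a minimizer $J_*$ of $\Psi_{\kappa,Q}$. Put $C_*=M(Q+J_*)$. By (9), $\Gamma_k\ge C_*-o_P(1)I$ whenever $k/m\to\kappa$.

The same touching argument in $\kappa$, with (5) and (7), gives $\partial_\kappa\phi=H(C_*)$. By monotonicity, $d_k\to H(C_*)$ whenever $k/m\to\kappa$. For the integers $k\le n$ of Step 2, we obtain $\mathbb EH(\Gamma_k)\le H(C_*)+o(1)$.

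Since $H$ is strictly increasing, these two bounds force $\Gamma_k\to C_*$ in probability, and hence in mean. Now $\mathbb E\Gamma_n\le\mathbb E\Gamma_k$ and $\Gamma_n\ge C_*-o_P(1)I$ give $\mathbb E\Gamma_n\to C_*$. ∎

### D. Proofs of Lemma 5, Theorem 1 and Corollary 1

*Proof of Lemma 5.* Put $S=\gamma I+J_*$ and $N(J):=\sigma^2I+M(\gamma I+J)$. Then $N$ is nonincreasing, and $N(J_*)=\kappa_1J_*^{-1}$ by (5). Start from $S_0=\operatorname{diag}(S,0)$ and iterate

$$
S_{p+1}=\gamma I+c\kappa_1\big(\sigma^2I+\bar M(S_p)\big)^{-1}. \tag{11}
$$

The upper left block of $\sigma^2I+\bar M(S_0)$ is $N(J_*)$. Since $c>1$, (2) gives $S_1\ge S_0$. The map in (11) is monotone, continuous and bounded. So $S_p$ increases to a fixed point $S_\infty$.

Let $\tilde N$ be the lower right $B\times B$ block of $\sigma^2I+\bar M(S_\infty)$, and let $\tilde J=c\kappa_1\tilde N^{-1}$. By (2),

$$
S_\infty\ge\operatorname{diag}(0,\gamma I+\tilde J). \tag{12}
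$$

This and stationarity give the first inequality below. Lemma 2 and $S_\infty\ge S_0$ give the second:

$$
N(\tilde J)\ge\tilde N,\qquad\tilde N\le\frac{N(J_*)}{1-K}. \tag{13}
$$

*We claim that $\tilde J\ge J_*$.* Diagonalize the two matrices simultaneously, choosing a basis $g_1,\dots,g_B$ with

$$
J_*=\sum_ig_ig_i',\qquad\tilde J=\sum_ij_i\,g_ig_i'.
$$

For $J(z):=\sum_iz_ig_ig_i'$ with all $z_i>0$, we have $g_i'J(z)^{-1}g_i=1/z_i$. Therefore

$$
g_i'N(J_*)g_i=\kappa_1,\qquad g_i'\tilde Ng_i=c\kappa_1/j_i.
$$

By (13), $k_i:=1-j_i/c$ is at most $K$. Writing $\Psi=\Psi_{\kappa_1,\gamma I}$, Fact 1 gives

$$
\partial_{z_i}\Psi(J(z))=\tfrac12\big[g_i'N(J(z))g_i-\kappa_1/z_i\big].
$$

Suppose that $\mathcal A:=\{i:j_i<1\}$ is nonempty. Start at $z=(1,\dots,1)$ and decrease only the coordinates in $\mathcal A$, in two stages.

1. Lower each $z_i$ from $1$ to $j_i$. Throughout this stage $J(z)\le J_*$, so $g_i'N(J(z))g_i\ge\kappa_1$.
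2. Then lower each $z_i$ from $j_i$ to $j_i/c$. Throughout this stage $J(z)\le\tilde J$, so $g_i'N(J(z))g_i\ge c\kappa_1/j_i$ by (13).

Call the end point $J^\circ$. Integrating along the path,

$$
\Psi(J_*)-\Psi(J^\circ)\ge\frac{\kappa_1}2\sum_{i\in\mathcal A}\Big[(1-j_i)+(c-1)-\ln\frac c{j_i}\Big]
=\frac{\kappa_1}2\sum_{i\in\mathcal A}\Big[ck_i-\ln\frac1{1-k_i}\Big].
$$

For $i\in\mathcal A$ we have $0<k_i\le K$. The function $k^{-1}\ln\frac1{1-k}$ is increasing, and its value at $K$ is $c(r)<c$. So every term is positive. This contradicts the minimality of $J_*$ and proves the claim.

By (12), $S_\infty\ge\operatorname{diag}(0,S)$. Since $\sigma^2I+\bar M(S_p)\le\Lambda I$, the assumption on $\kappa$ gives

$$
\kappa\big(\sigma^2I+\bar M(S_p)\big)^{-1}\ge S_{p+1}+\gamma I.
$$

Choose $P\ge1$ with $S_P+\frac\gamma2I\ge S_\infty$, and then replace $S_P$ by $\operatorname{diag}(0,S)$. If $C_p$ is replaced by $\bar M(S_p)$, condition (4) now holds with a margin of $\frac\gamma2I$. Smooth compactly supported functions approximate the conditional means in $L^2$. Sufficiently close approximations give an admissible design with $e\le M(S)_{BB}+\epsilon$. ∎

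*Proof of Theorem 1.* Choose $c>c(r)$ and $\gamma>0$ with $c\kappa_0+2\gamma\Lambda<\kappa$. Take $B$ from Lemma 3, at ratio $\kappa_0$ and tolerance $\epsilon/2$. Choose $\kappa_1>\kappa_0$ outside the exceptional set of Lemma 4, with $c\kappa_1+2\gamma\Lambda\le\kappa$. Extra rows cannot increase the MMSE, so the minimizer given by Lemma 4 satisfies

$$
M(\gamma I+J_*)_{BB}=\lim_mC_m(B,\gamma I,\kappa_1)_{BB}\le\liminf_m\operatorname{mmse}_m(\kappa_0)+\epsilon/2.
$$

Apply Lemma 5 with tolerance $\epsilon/2$, and then Lemma 1. ∎

*Proof of Corollary 1.* By stationarity, the expected error is periodic in $t$ with period $T$. Its supremum is thus a maximum of $T$ numbers, each of which tends to $e$. ∎

### E. A Lower Bound for First-Order Methods

The next lemma adapts the argument of [13], [14] to several frames.

**Lemma 6.** Assume Signal Model 1 and $\kappa\le1$. Let $U=(U_{-T},\dots,U_T)'$. Let $\zeta$ be side information that determines $U_t$ at all start-up times. Suppose that $C_0\ge0$ satisfies

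$$
\mathbb E\operatorname{Cov}(U\mid\zeta,R)\ge C_0, \tag{14}
$$

where $R$ is the output of the test channel of precision $\kappa(\sigma^2I+C_0)^{-1}$. Then every first-order method with horizon $T$ has $\liminf_m\frac1m\mathbb E\|x_t-\hat x_t\|^2\ge(C_0)_{tt}$.

*Proof.* We have $\|A\|\le3$ with probability tending to one. So, by uniform approximation, we may take the functions to be $C^1$. By inserting dummy steps, we may also assume that the products alternate as $AF_1,A'G_1,AF_2,A'G_2,\dots$

Apply Fact 2, with $\theta$ holding $U$, the start-up noise and the auxiliary entries. Take $F_0=U$ and $G_0=0$, so that a row of the observations is $y=b_0+w$. Put $\rho_k=h_k+\kappa\beta_{k0}U$. The recursion reads

$$
AF_k=b_k+\sum_{1\le l<k}\alpha_{kl}G_l,\qquad A'G_k=\rho_k+\kappa\sum_{1\le l\le k}\beta_{kl}F_l.
$$

By induction, every stored $n$-vector is an entrywise Lipschitz function of $y,b_1,b_2,\dots$. Every stored $m$-vector is such a function of the initial $m$-vectors and $\rho_1,\rho_2,\dots$. It therefore suffices to show, in the limit law, that

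$$
\mathbb E\operatorname{Cov}(U\mid\zeta,\rho_1,\dots,\rho_k)\ge C_0\qquad\text{for all }k. \tag{15}
$$

For $k=0$ this follows from (14). Assume it for $k-1$. The variables $F_1,\dots,F_k$ are functions of $\zeta,\rho_1,\dots,\rho_{k-1}$ and independent noise. The Gaussian vector $(b_0,\dots,b_k)$ has the second moments of $(U,F_1,\dots,F_k)$. Hence

$$
\Sigma:=\operatorname{Cov}(y\mid b_1,\dots,b_k)\ge\sigma^2I+C_0.
$$

Let $\tilde y=y-\mathbb E[y\mid b_1,\dots,b_k]$. For $l\le k$, Gaussian integration by parts gives $\beta_{l0}=\mathbb E[G_l\tilde y']\Sigma^{-1}$. So $G_l-\beta_{l0}\tilde y$ is orthogonal to $\tilde y$.

It follows that $(h_l)_{l\le k}$ has the law of $(\kappa\beta_{l0}z+h_l^\perp)_{l\le k}$, where $z\sim\mathcal N(0,\Sigma/\kappa)$ and $h^\perp$ is an independent Gaussian vector. Thus $\rho_1,\dots,\rho_k$ can be simulated jointly from $U+z$. This observation has precision $\kappa\Sigma^{-1}\le\kappa(\sigma^2I+C_0)^{-1}$, so (14) gives (15). Fact 2 and Fatou's lemma finish the proof. ∎

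### F. Proof of Theorem 2

**The model.** Put $\mu=1-K$. Since $c<c(r)$, we can choose $a$ with

$$
a\ln(1/\mu)>2>acK .
$$

Decrease $\epsilon$, if needed, so that $acK<2(1-\epsilon)$.

For $0<\vartheta<1$, let $\tau=\lceil(1-\vartheta)^{-2}\rceil$. Define a pulse by $p_i=\vartheta^i$ for $0\le i<\tau$, and $p_i=0$ otherwise. With $\hat p(z)=\sum_ip_iz^i$, put

$$
\nu:=r^{-1}\max_{|z|=1}|1-z|^2|\hat p(z)|^2.
$$

As $\vartheta\to1$, we have $\vartheta^\tau\to0$ and $\max_{|z|=1}|1-z|/|1-\vartheta z|=2/(1+\vartheta)\to1$. So $\nu\to1/r$. Also $\|p\|\to\infty$.

Let the $\xi_u$ be i.i.d., equal to $\pm1$ with probability $\lambda/2$ each and to zero otherwise. Set

$$
U_t=\sum_u\xi_up_{t-u},\qquad\sigma^2=\lambda\nu,\qquad\ell=\ln(1/\lambda),\qquad\kappa_0=(a+o(1))\lambda\ell .
$$

The change ratio is exactly $r$. Moreover, $\operatorname{Var}U_0=\lambda\|p\|^2$ and $\Pr(U_0\ne0)\le\lambda\tau$.

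We will fix a delay $d$, then $\vartheta$, then a window length $B$, and finally let $\lambda\to0$. For each $\lambda$, we choose $\kappa_0$ outside the exceptional set of Lemma 4 for $Q=0$.

**Part 1.** Take $B\ge\tau$. For $2-\tau\le u\le B$, let $\varphi_u\in\mathbb R^B$ be the pulse starting at $u$, restricted to $[1,B]$. The vectors $\pm\varphi_u$ are distinct and nonzero.

*The sparse limit.* Suppose that $J/\ell\to j>0$. Put $\gamma_u=\varphi_u'j\varphi_u$ and $\Delta=\{u:\gamma_u\le2\}$. We claim that

$$
\frac{\mathcal I(J)}{\lambda\ell}\to\sum_u\min(1,\gamma_u/2),\qquad
M(J)\le\lambda\sum_{u\in\Delta}\varphi_u\varphi_u'+o(\lambda)I. \tag{16}
$$

Since the $\xi_u$ are independent, $\mathcal I(J)$ is at most the sum of the informations about each $\xi_u$ given all the others. Each term is at most the entropy $(1+o(1))\lambda\ell$, and at most $\lambda\varphi_u'J\varphi_u/2$. This gives the upper bound on $\mathcal I(J)$.

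View the output as $J^{1/2}U$ plus standard Gaussian noise. Draw balls of radius $\ell^{1/4}$ around the points $\pm J^{1/2}\varphi_u$. They are disjoint for small $\lambda$. If exactly one pulse is present, the output lies in its ball with probability $1-o(1)$. If none is present, a ball with index $u$ has probability at most $\lambda^{\gamma_u/2+o(1)}$.

The unconditional probability of that ball is therefore at most $\lambda^{\min(1,\gamma_u/2)+o(1)}$. By data processing, the divergence of the output law given that single pulse from the unconditional law is at least $(1-o(1))\ell\min(1,\gamma_u/2)$. Averaging gives the lower bound on $\mathcal I(J)$.

For the bound on $M(J)$, use the estimate $\pm\varphi_u$ in the corresponding ball when $u\notin\Delta$, and zero elsewhere. False alarms, confusions, misses outside $\Delta$, and multiple pulses have total probability $o(\lambda)$. This proves (16).

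*The minimizer.* Let $J_*$ be given by Lemma 4. By (5), $J_*/\ell$ stays in a compact set of positive definite matrices. Pass to a sequence $\lambda\to0$ along which it converges to some $j$. By (16), $j$ minimizes

$$
\sum_u\min\big(1,\tfrac12\varphi_u'j\varphi_u\big)+\tfrac a2\big[\operatorname{tr}(\nu j/a)-B-\ln\det(\nu j/a)\big].
$$

Write the first sum as a minimum over the set $V$ of indices that take the second option. Minimizing over $j$ for fixed $V$, as in (6), shows that $\Delta$ minimizes

$$
\mathcal E(V):=\frac a2\ln\det\Big(I+\nu^{-1}\sum_{v\in V}\varphi_v\varphi_v'\Big)-|V|.
$$

Adding an index $u$ to $V$ changes $\mathcal E$ by

$$
\frac a2\ln(1+s_{u,V})-1,\qquad s_{u,V}:=\varphi_u'\Big(\nu I+\sum_{v\in V}\varphi_v\varphi_v'\Big)^{-1}\varphi_u .
$$

This change is always at least $-1$. Call the addition *clear* if $1\le u\le B-d$ and $V$ misses $(u-\tau,u]$.

For a clear addition, take $g_{u+i}=\mu^i$ for $0\le i\le d$, and zero elsewhere. Earlier pulses in $V$ are orthogonal to $g$. So Cauchy–Schwarz gives

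$$
s_{u,V}\ge\frac{(g'\varphi_u)^2}{\nu\|g\|^2+\sum_{v>u}(g'\varphi_v)^2}.
$$

The right side depends only on $d$ and $\vartheta$. As $\vartheta\to1$ and then $d\to\infty$, it tends to

$$
\frac{1-\mu^2}{K^2/r+\mu^2}=\frac1\mu-1.
$$

Since $a\ln(1/\mu)>2$, we can fix $d$, $\vartheta$ and $\delta>0$ so that every clear addition increases $\mathcal E$ by at least $\delta$, and also $d<\epsilon\|p\|^2$.

For $b\ge1$, remove $\Delta\cap[b,B-d]$ from $\Delta$ and put its elements back in decreasing order. By minimality, the changes caused by these additions sum to at most zero. For $b=1$, all but at most $\tau$ of the additions are clear. Hence

$$
|\Delta\cap[1,B-d]|\le\tau(1+1/\delta).
$$

This bound does not depend on $B$. So we can fix $B$ large enough that $[1,B-\tau]$ must contain $\tau$ consecutive integers $b-\tau,\dots,b-1$ outside $\Delta$. For this $b$, every addition is clear. Therefore $\Delta\cap[b,B-d]$ is empty.

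At most $d$ pulses with index in $\Delta$ are thus nonzero at time $B$. By Lemma 4 and (16), for small $\lambda$ in our sequence,

$$
\limsup_m\operatorname{mmse}_m(\kappa_0)\le M(J_*)_{BB}\le\lambda d+o(\lambda)\le\epsilon\operatorname{Var}U_0 .
$$

**Part 2.** Take $\zeta=(\xi_u)_{u\le0}$. Let $\Phi:\ell^2(\{1,2,\dots\})\to\ell^2(\mathbb Z)$ be convolution with $p$, and let $\Pi$ restrict to the times $|t|\le T$. We verify (14) for

$$
C_0=(1-\epsilon)\lambda\,\Pi\Phi\Phi'\Pi'
$$

for all small $\lambda$, uniformly in $T$.

Given $\zeta$, the output $R$ is a Gaussian observation of $\xi=(\xi_u)_{u\ge1}$. By (2), its precision is at most $\frac{\kappa}{(1-\epsilon)\lambda}\mathcal K$, where

$$
\mathcal K:=\Phi'(\nu I+\Phi\Phi')^{-1}\Phi=I-N^{-1},\qquad N:=I+\Phi'\Phi/\nu .
$$

Let $g$ hold the power series coefficients of $(1-z)/(1-\mu z)$, starting at position $u$, so that $g_u=1$. On the unit circle, $|1-z|^2+r=|1-\mu z|^2/\mu$. Hence

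$$
\frac1{(N^{-1})_{uu}}\le g'Ng\le\int\frac{|1-z|^2+r}{|1-\mu z|^2}=\frac1\mu .
$$

Thus $\mathcal K_{uu}\le K$ for every $u$.

The operator $\mathcal K$ is a continuous function of the bounded banded operator $\Phi'\Phi$, so it is a norm limit of banded operators. Consequently, for each $\delta_1>0$ there is an integer $q$ such that the principal block of $\mathcal K$ on every residue class modulo $q$ is at most $(K+\delta_1)I$. This $q$ depends on neither $\lambda$ nor $T$.

Take $\delta_1$ small, and recall that $acK<2(1-\epsilon)$ and $\kappa\le c\kappa_0$. Given $\zeta$ and all the other classes, each class is then observed with precision at most $\beta\ell I$, for a constant $\beta<2$ and all small $\lambda$.

Let $\hat\xi_u$ be the conditional mean for a scalar test channel of precision $\beta\ell$. Given $\xi_u=\pm1$, Bayes' rule gives

$$
|\hat\xi_u|\le\min\big(1,\;2\lambda^{1-\beta/2}e^{\sqrt{\beta\ell}\,|z|}\big),\qquad z\sim\mathcal N(0,1).
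$$

The right side tends to zero in probability. So $\mathbb E\hat\xi_u^2=\mathbb E\xi_u\hat\xi_u=o(\lambda)$.

Split any finitely supported $g$ into its $q$ residue classes. Apply the triangle inequality, and for each class condition on the more informative scalar channels. This gives

$$
\mathbb E\big(\mathbb E[g'\xi\mid\zeta,R]\big)^2\le q\,o(\lambda)\|g\|^2 .
$$

For small $\lambda$, the MMSE of $g'\xi$ is therefore at least $(1-\epsilon)\lambda\|g\|^2$. Taking $g=\Phi'\Pi'h$ for arbitrary $h$ proves (14). For $t\ge\tau$ we have $(C_0)_{tt}=(1-\epsilon)\operatorname{Var}U_0$, and Lemma 6 applies.

**Part 3.** Take $\zeta$ trivial and let $\Phi$ act on $\ell^2(\mathbb Z)$. Now

$$
\mathcal K_{uu}=\int\frac{|\hat p|^2}{\nu+|\hat p|^2}\le\int\frac r{r+|1-z|^2}=\sqrt{\frac r{r+4}}=\frac K{2-K}.
$$

For $\kappa\le(2-K)c\kappa_0$, we again have $\kappa\mathcal K_{uu}\le c\kappa_0K$. The rest of the proof of Part 2 applies unchanged. ∎
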